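# The Optimal Error of the Indistinguishability Query

Claude

*Autonomous unpublished manuscript*

***Abstract*—The indistinguishability query asks for every tuple whose utility is within a factor $1+\epsilon$ of the best, when the user's linear utility function is unknown. Lall showed that $q$ questions of $s$ artificial tuples each give additive error $O(d\,s^{-(q-1)/(d-1)})$ in $d$ dimensions, and asked whether this can be improved.**

**We show that the factor $d$ can be replaced by $\sqrt{f^*\log(n/\beta)}$, where $n$ is the number of tuples, $f^*\le d$ is the best utility, and $\beta$ is the failure probability. We also obtain nontrivial guarantees from logarithmically many questions. A lower bound matches our worst-case error up to a constant factor, for fixed $\epsilon$ and sufficiently large databases. It also shows that an algorithm that never omits a tuple must pay the factor $d$. Finally, we reduce the term caused by user error from $O(d\delta s)$ to the optimal $O(d\delta)$.**

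***Index Terms*—indistinguishability query, user interaction, randomized rounding, lower bounds**

## I. Introduction

A person searching a large database often wants a shortlist that leaves out nothing good. Suppose that Maya is looking for an apartment among listings scored on many attributes. She cannot write down a weight for each attribute, but she can point to the best of a few listings. The indistinguishability query of Lall [1] uses such choices to find all listings that are nearly optimal for her. Extra listings may be returned, and the error measures how far they are from qualifying.

The main theorem of [1] (Theorem 2 there) states that its algorithm Squeeze-u has error $O(d\,s^{-(q-1)/(d-1)})$. If Maya may confuse utilities within a factor $1+\delta$, a variant reaches error $O(d\delta s)$. That paper asks whether a closer approximation is possible and what the limits on user error are.

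The factor $d$ comes from adding up one error per attribute. We choose the questions at random so that these errors cancel. Write

$$\tau=s^{-q/(d-1)},\qquad b=q\log_2 s,\qquad L=\ln(4n/\beta),$$

with $L=\infty$ when $\beta=0$, and let

$$\Psi=d\,\tau\cdot\min\left\{1,\sqrt{\frac{L}{\min\{d,b\}}}\right\}.$$

**Main Theorem.** *Let $n\ge d\ge2$, $s,q\ge2$, $0<\epsilon\le1$ and $0\le\beta\le1/3$. For every database of at most $n$ tuples and every error-free user, $q$ questions give an $O(\Psi)$-approximation with probability at least $1-\beta$. Conversely, if $n\ge C(sd/\tau)^5$ for an absolute constant $C$, then some such database forces error $\Omega(\epsilon\Psi)$ on every algorithm with this success probability.*

The size condition covers all $q\le\frac{d-1}{10}\log_s n$ once $n\ge C^2(sd)^{10}$. Table I compares the bounds.

| Setting | Lall [1] | This paper |
|---|---|---|
| $\beta=0$ | $O(d\,s^{-(q-1)/(d-1)})$ | $\Theta(d\tau)$ |
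| $L\le d\le b$ | the same | $\Theta(\sqrt{dL}\,\tau)$ |
| $L\le b\le d$ | $O(d)$ | $\Theta(d\sqrt{L/b})$ |
| Term due to user error | $O(d\delta s)$ | $\Theta(d\delta)$ |

TABLE I: Worst-case error. The lower bounds assume fixed $\epsilon$ and the size condition.

**Contributions:**

- We give an algorithm with error $O(\tau\min\{d,\sqrt{f^*L}\})$. Its running time is linear in the size of the database.
- We reach error $\eta d$ with $O(L/\eta^2)$ pairwise questions. Algorithms that never omit a tuple need $\Omega(d)$ questions for small constant $\eta$.
- We prove a matching lower bound, including the dependence on $n$ and $\beta$.
- We show that large questions can be used without amplifying user error.

**Organization:** Section II reviews earlier work. Section III gives the model and the lower bound. Sections IV and V prove the upper bound for many and for few questions. Section VI treats user error, and Section VII concludes.

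## II. Related Work

**Interactive methods.** The closest work is [1], which builds on interactive regret minimization [2]. We reuse its questions for narrowing one weight and its pruning rule. Its proof rounds the exponent down to an integer, which can cost a further factor of about $s$. All constants in our bounds are absolute. Other interactive methods look for one good tuple [3], [4], including recent work in high dimensions that assumes sparse preferences [5]. We make no sparsity assumption.

**Learning from comparisons.** Linear utilities can be learned from active pairwise comparisons [6], and adaptive one-bit measurements give exponentially decaying Euclidean error [7]. These results do not give the exponent $q/(d-1)$ for choices among $s$ tuples.

**Point location.** Hopkins, Kane, Lovett and Mahajan [8] find the signs of $n$ linear forms using $O(d\log^2d\,\log(n/\beta))$ sign queries. Applied to the forms $(1+\epsilon)p-p'$, this answers our query exactly for a user who reports ties. A lower bound therefore needs some condition relating $n$ and $q$. Our results concern the error at smaller budgets.

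**Quantization and sampling.** Random thresholds and nonuniform grids are classical, under the names dithering and companding [9]. Alon and Klartag [10] use randomized rounding to compress inner products, with an encoder that sees the vector. Preserving many averages by sampling coordinates goes back to Althöfer [11]. Here the vector is seen only through choices, and its scale is hidden.

**Convex geometry.** The first half of our lower bound uses random slabs in the manner of Gluskin [12] and the block argument of Montgomery-Smith [13]. The second half conditions on one coordinate at a time, as in Knothe's map [14]. Lemma 1 is related to Klartag's super-Gaussian directions [15].

**User error.** The error model of [1] is a multiplicative form of imprecise comparisons [16]. Chen and Wong [17] study persistent and random errors when searching for the best tuple.

## III. Definitions

The parameters range as in the Main Theorem. The database $D\subseteq[0,1]^d$ has at most $n$ tuples. The utility is $f(p)=u\cdot p$, where $u\ge0$ and $\max_i u_i=1$. Let $f^*=\max_{p\in D}f(p)\le d$. We write $e_i$ for the unit vectors and $\mathbf 1$ for the all-ones vector.

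**Definition 1** ([1])**.** *The loss of $p$ is $f^*-(1+\epsilon)f(p)$. The set $\mathcal I$ consists of the tuples of $D$ with loss at most $0$. A set $S\subseteq D$ is an $\alpha$-approximation if it contains $\mathcal I$ and all its tuples have loss at most $\alpha$.*

Every $S$ with $\mathcal I\subseteq S\subseteq D$ is an $f^*$-approximation. Our algorithms compute bounds $\mathrm{lo}$ and $\mathrm{hi}$ and return

$$\mathrm{Prune}(\mathrm{lo},\mathrm{hi})=\Big\{p\in D:(1+\epsilon)\,\mathrm{hi}(p)\ge\max_{p'\in D}\mathrm{lo}(p')\Big\}.$$

**Observation 1.** *Suppose that for some possibly unknown $\mu>0$, every $p\in D$ satisfies $\mu\,\mathrm{lo}(p)\le f(p)\le\mu\,\mathrm{hi}(p)$ and $\mu(\mathrm{hi}(p)-\mathrm{lo}(p))\le\Delta$. Then Prune returns a $3\Delta$-approximation.*

*Proof.* If $p\in\mathcal I$, then $(1+\epsilon)\mu\,\mathrm{hi}(p)\ge f^*\ge\mu\max\mathrm{lo}$. If $p$ is returned, then $(1+\epsilon)(f(p)+\Delta)\ge\mu\max\mathrm{lo}\ge f^*-\Delta$. □

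We use two standard inequalities [18]. Each fails with probability at most $2e^{-2L}\le\beta/(24n^2)$.

- **Hoeffding–Azuma.** If, given the past, $Y_i$ lies in an interval of length at most a fixed $c_i$, then $\left|\sum_i(Y_i-\mathbb E[Y_i\mid\text{past}])\right|\le\sqrt{L\sum_i c_i^2}$.
- **Bernstein.** If the $Y_i\in[0,M]$ are independent with total variance at most $V$, then $\left|\sum_i(Y_i-\mathbb EY_i)\right|\le2\sqrt{VL}+2ML$.

### A. User Interaction

A question displays at most $s$ artificial tuples with nonnegative entries. A common rescaling puts them in $[0,1]^d$. A user with error $0\le\delta<1$ may choose any displayed $p$ such that $(1+\delta)f(p)\ge f(p')$ for all displayed $p'$.

We take $\delta=0$ unless $\delta$ is mentioned. Our upper bounds allow the user to make any permitted choice, adaptively. Probabilities are over the algorithm's coins, for a fixed $u$.

### B. Impossibility Result

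We first show that a set of large volume has long tails in many directions.

**Lemma 1.** *Let $x$ be uniform on a set $K\subseteq[0,1]^k$ of volume at least $a^k$, where $a>0$. Let $1\le\ell\le k$ and $W=a\sqrt{k\ell}/(2e)$. Call $\sigma\in\{\pm1\}^k$ wide for $K$ if*

$$\Pr[\sigma\cdot x\notin A]\ge\left(\frac{W}{4k}\right)^2e^{-\ell}$$

*for every interval $A$ of length at most $W/2$. Then at least a $W/k$ fraction of all $\sigma$ are wide.*

*Proof.* Let $m_i$ be a conditional median of $x_i$ given $x_1,\dots,x_{i-1}$, and let $\xi_i=\operatorname{sign}(x_i-m_i)$. Given the earlier coordinates, $\xi_i$ is a fair sign. Hence the $\xi_i$ are independent, and $\mathbb E[\xi_ix_i]=\mathbb E|x_i-m_i|=:a_i$.

A random variable with mean absolute value $a_i$ has differential entropy at most $\ln(2ea_i)$. By the chain rule,

$$k\ln a\le\sum_i h(x_i\mid x_1,\dots,x_{i-1})\le\sum_i h(x_i-m_i)\le\sum_i\ln(2ea_i).$$

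The AM–GM inequality gives $\sum_i a_i\ge ka/(2e)$.

Put $\eta=\sqrt{\ell/k}$ and $\phi_\sigma=\prod_i(1+\eta\sigma_i\xi_i)\ge0$. Then $\mathbb E\phi_\sigma=1$ and $\mathbb E\phi_\sigma^2=(1+\eta^2)^k\le e^\ell$. Define

$$G(\sigma)=\mathbb E[\phi_\sigma\,\sigma\cdot x]-\mathbb E[\phi_{-\sigma}\,\sigma\cdot x].$$

The average of $\phi_{\pm\sigma}\sigma_i$ over $\sigma$ is $\pm\eta\xi_i$. So $G$ has average $2\eta\sum_i a_i\ge2W$. Also $G\le k$, since $\sigma\cdot x$ ranges over an interval of length $k$. Thus $G(\sigma)\ge W$ for at least a $W/k$ fraction of all $\sigma$.

Fix such a $\sigma$ and an interval $A$ of length at most $W/2$. Draw $x^+$ and $x^-$ from the law of $x$ reweighted by $\phi_\sigma$ and $\phi_{-\sigma}$. The difference $\sigma\cdot x^+-\sigma\cdot x^-$ is always at most $k$, and is at most $W/2$ when both terms lie in $A$. By Cauchy–Schwarz,

$$W\le G(\sigma)\le W/2+2k\sqrt{e^\ell\Pr[\sigma\cdot x\notin A]}.$$

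Hence $\sigma$ is wide. □

**Theorem 1.** *Let $Q=d/\tau$ and $n\ge C(sQ)^5$, for a large absolute constant $C$. There is a database of at most $n$ tuples with the following property. Suppose that, for every user, a randomized $q$-question algorithm returns an $\alpha$-approximation with probability at least $2/3$ and omits a tuple of $\mathcal I$ with probability at most $\beta$. Then $\alpha=\Omega(\epsilon\Psi)$. If $\beta\ge n^{-2}$, the condition $n\ge CQ^4$ suffices.*

*Proof.* Let $k=\min\{d-1,\lceil b\rceil\}$ and $\lambda=s^{-q/k}$. Either $\lambda=\tau$ or $1/2\le\lambda\le\tau\le1$. Therefore

$$\lambda\ge\tau/2,\qquad k/\lambda\le2Q,\qquad q\le b=k\log_2(1/\lambda)\le2Q.$$

*The users.* Form $k+1$ groups of $r=\lfloor d/(k+1)\rfloor\ge d/(4k)$ attributes. Our utility vectors and database tuples are constant on each group and zero elsewhere, so we write them with $k+1$ coordinates.

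Let $F=(k+1)/2$ and

$$X=\Big\{x\in[0,1]^k:\ 0\le F-\textstyle\sum_i x_i\le1\Big\}.$$

The sum of $k$ independent uniform variables has a symmetric unimodal density on $[0,k]$, so $\operatorname{vol}X\ge1/k\ge2^{-k}$. Draw $x$ uniformly from $X$ and let $u=(F-\sum_i x_i,\,x)$. Normalizing $u$ can only increase positive losses, so we leave it unnormalized. The user picks the first best tuple in each question.

Once its coins are fixed, the algorithm divides $X$ into at most $s^q=\lambda^{-k}$ *cells*, one per answer sequence. Each cell has a single output.

*The database.* We will choose an integer $1\le\ell\le k$ with $\ell=\Omega(\min\{k,L\})$ and a set $\Sigma\subseteq\{\pm1\}^k$. Let $w=\lambda\sqrt{k\ell}/600$. The database contains $\mathbf 1$ and the tuples

$$p_{\sigma,t}=\frac1{1+\epsilon}\left(\mathbf 1+\frac\epsilon3\Big((0,\sigma)-\frac tF\mathbf 1\Big)\right)$$

for $\sigma\in\Sigma$ and $t\in\{-k,-k+w,-k+2w,\dots\}\cap[-k,k]$. There are $O(Q|\Sigma|)$ tuples, all with entries in $[0,1]$. The best is $\mathbf 1$, and $p_{\sigma,t}$ has loss $r\epsilon(t-\sigma\cdot x)/3$.

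Since $k\le2\min\{d,b\}$, we have $r\epsilon w/3=\Omega(\epsilon d\tau\sqrt{\ell/k})=\Omega(\epsilon\Psi)$. Assume for contradiction that $\alpha\le r\epsilon w/3$.

Given an output, let $c_\sigma$ be the largest $t$ for which $p_{\sigma,t}$ is returned, or $-k$ if there is none. For all $\sigma\in\Sigma$,

$$\text{no tuple of }\mathcal I\text{ is omitted}\ \Longrightarrow\ \sigma\cdot x\le c_\sigma+w,\tag{1}$$

$$\text{the output is an }\alpha\text{-approximation}\ \Longrightarrow\ |\sigma\cdot x-c_\sigma|\le w.\tag{2}$$

*Case 1: $\beta\ge n^{-2}$.* Here $L=O(\log n)$. Take $\ell=\min\{k,\lfloor\frac12\log_{11}n\rfloor\}$. Let $\Sigma$ consist of $\lceil11^\ell k\ln(16/\lambda)\rceil$ independent random sign vectors. The database has $O(\sqrt n\,Q^2)$ tuples, which is at most $n$ for large $C$.

By (2), the users for whom a fixed output is correct lie in a translate of

$$Z=\{z\in[-1,1]^k:\ |\sigma\cdot z|\le2w\text{ for all }\sigma\in\Sigma\}.$$

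Fix $z$ with $\|z\|_1>\lambda k/100$. Split its coordinates into $\ell$ blocks of size at most $2k/\ell$. On a block $B$, the sum $\sigma_B\cdot z_B$ is symmetric, with second moment $\|z_B\|_2^2$ and fourth moment at most $3\|z_B\|_2^4$. By the Paley–Zygmund inequality, it is at least $\|z_B\|_2/2$ with probability at least $3/32>1/11$. So with probability at least $11^{-\ell}$,

$$\sigma\cdot z\ge\tfrac12\sum_B\|z_B\|_2\ge\tfrac13\sqrt{\ell/k}\,\|z\|_1>2w.$$

Thus $\Pr[z\in Z]\le(\lambda/16)^k$. Adding the volume of the remaining $\ell_1$ ball gives

$$\mathbb E\operatorname{vol}Z\le\frac{(\lambda k/50)^k}{k!}+2^k(\lambda/16)^k\le2(\lambda/8)^k.$$

Fix $\Sigma$ achieving this bound. For every choice of coins, the probability of success over $x$ is at most $\lambda^{-k}2^k\operatorname{vol}Z\le1/2$. This is a contradiction.

*Case 2: $\beta<n^{-2}$.* Here $L=O(\ln(1/\beta))$. Take $\ell=\min\{k,\lfloor\frac12\ln(1/\beta)\rfloor\}$, which is $k$ if $\beta=0$. Call a cell *large* if its volume is at least $v=(\lambda/6)^k$. The other cells have total probability at most $\lambda^{-k}2^kv\le1/3$.

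We approximate all possible large cells by a finite family that does not depend on the database. A cell is the unit cube cut by at most $H=qs+2$ open or closed halfspaces. Discard those containing the cube. Write each of the others as $y\cdot x\le t$ or $y\cdot x<t$, with $\|y\|_\infty=1$ and $|t|\le k$.

Let $\zeta=v/(4H(k+1))$. Round the entries of $y$ toward zero to multiples of $\zeta$. Replace $t$ by a multiple of $\zeta$ in $[t-(k+2)\zeta,\,t-(k+1)\zeta]$. Within the cube, the new closed halfspace lies inside the old one and contains all points with $y\cdot x\le t-(2k+2)\zeta$. Since some $|y_i|=1$, at most $(2k+2)\zeta$ volume is lost.

So every large cell contains a rounded cell with at least half its volume. Let $\mathcal F$ be the family of all possible rounded cells of volume at least $v/2\ge(\lambda/12)^k$. Then

$$\ln|\mathcal F|=O(Hk\ln(k/\zeta))=O((sQ)^3).$$

Apply Lemma 1 with $a=\lambda/12$, so that $W/2\ge4w$ and $W/k=\Omega(1/Q)$. By random sampling and a union bound, some set of $O(Q(sQ)^3)$ sign vectors contains a wide vector for every member of $\mathcal F$. Let $\Sigma$ consist of these vectors and their negatives. The database has $O((sQ)^5)$ tuples, which is at most $n$.

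With probability at least $2/3-1/3$, the user lies in a large cell whose output is correct for some point $x'$ of that cell. Condition on the coins and on such a cell. By (1) and (2) for $\pm\sigma$, a tuple of $\mathcal I$ is omitted unless $|\sigma\cdot(x-x')|\le2w$ for all $\sigma\in\Sigma$. Choose $\sigma$ wide for the rounded cell. The overall probability of an omission is then at least

$$\frac13\cdot\frac12\left(\frac W{4k}\right)^2e^{-\ell}>\frac{e^{-\ell}}n\ge\beta,$$

again a contradiction. □

## IV. Algorithms with Many Questions (No Error)

We first show how one question can narrow several weights at once. Lemmas 2–4 include user error for later use.

Fix a reference tuple $z$. Given a tuple $a$ and thresholds $0\le\theta_1\le\dots\le\theta_{r-1}$, an *$r$-way split* consists of the tuples

$$v_c=c\,a+(\theta_{c+1}+\dots+\theta_{r-1})z,\qquad 0\le c<r.$$

Up to scaling, this is the question used by Squeeze-u [1]. A *bundle* of splits with weights $\omega_j>0$ displays all sums $\sum_j\omega_jv_{j,c_j}$. It has at most $\prod_j r_j$ tuples, and an answer gives an index $c_j$ for each split.

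**Lemma 2.** *Suppose that all tuples of a bundle have utility at most $M$. The answer of a user with error $\delta$ satisfies*

$$\theta_{j,c_j}f(z)-\delta M/\omega_j\le f(a_j)\le\theta_{j,c_j+1}f(z)+\delta M/\omega_j,$$

*where an inequality is dropped if its threshold does not exist.*

*Proof.* No displayed tuple beats the chosen one by more than $\delta M$. Change $c_j$ by $\pm1$ and use $v_c-v_{c-1}=a-\theta_cz$. □

A *ladder* of size $R$ is a sorted list of $R-1$ thresholds. To *locate* $a$ in it is to find a position $0\le c<R$ with $\theta_cf(z)\le f(a)\le\theta_{c+1}f(z)$, under the same convention.

**Lemma 3.** *Let $a_1,\dots,a_k$ have ladders of sizes $R_1,\dots,R_k$. Suppose that $\kappa\prod_j(4R_j)\le s^{q'}$, where $1\le\kappa\le s$. Then $q'$ questions locate all the $a_j$, and the first question has at most $s/\kappa$ tuples. For a user with error $\delta$, the locating inequalities hold up to $s\delta f(z)$, provided all thresholds are at most $1$ and all $f(a_j)\le f(z)$.*

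*Proof.* Cut $[0,q'\ln s]$ into $q'$ slots of length $\ln s$. Starting at $\ln\kappa$, lay intervals of lengths $\ln(4R_j)$ end to end. If interval $j$ overlaps slot $t$ in length $y$, question $t$ allows a $\lfloor e^y\rfloor$-way split for $a_j$, with weight $1$. The bundles have the required sizes.

All but at most two pieces of interval $j$ are whole slots. Rounding each of those two loses a factor of at most $2$. So the split sizes allowed for $a_j$ multiply to at least $R_j$.

When $N$ consecutive positions remain and an $r$-way split is allowed, divide them into at most $r$ runs of length at most $\lceil N/r\rceil$. Split at the thresholds between the runs and keep the chosen run. One position remains at the end, and each of its bounding thresholds was certified by Lemma 2. Under the last hypothesis, we may take $M=\sum_j(r_j-1)f(z)\le sf(z)$. □

**Lemma 4.** *Among any $m$ attributes, $q_0=\lceil(m-1)/(s-1)\rceil$ questions find an $i^*$ such that $u_i\le(1+\delta)^2u_{i^*}$ for all of them. Moreover, $s^{q_0-1}\le2^{m-1}$.*

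*Proof.* Keep a current winner $i^*$. Display $(1+\delta)e_{i^*}$ with up to $s-1$ new unit vectors, and let the chosen attribute be the winner. A new attribute can win only if its weight is at least $u_{i^*}$, so the winner's weight never decreases. Every attribute shown has weight at most $(1+\delta)^2$ times that of the round's winner. The last claim follows from $s\le2^{s-1}$. □

Algorithm 1 places one random threshold between consecutive grid points, which makes each estimate unbiased. Its grid is finer near zero, so small weights contribute little variance. We write $t_+=\max\{t,0\}$.

> **Algorithm 1** Dither-u (for $\tau\le1/32$)
>
> 1. Let $R=\lfloor1/(16\tau)\rfloor$, $h=1/(R-1)$, $\rho=h\sqrt L$ and $\gamma_c=(ch)^2$.
> 2. For each attribute $i$ and $1\le c<R$, draw $\theta_{i,c}$ independently and uniformly from $(\gamma_{c-1},\gamma_c)$.
> 3. Find $i^*$ with $u_{i^*}\ge1/2$. With reference $z=2e_{i^*}$, locate each $e_i$, $i\ne i^*$, at a position $c_i$ of its ladder.
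> 4. Set $\hat x_{i^*}=1/2$, and $\hat x_i=\gamma_{c_i}$ for $i\ne i^*$.
> 5. For each $p\in D$, with $\hat y=\hat x\cdot p$, set
> $$\mathrm{lo}(p)=\max\{\hat y-2hd,\ (\sqrt{\hat y}-7\rho)_+^2\},\qquad \mathrm{hi}(p)=\min\{\hat y+2hd,\ (\sqrt{\hat y}+7\rho)^2\}.$$
> 6. Return Prune(lo, hi).

**Lemma 5.** *Line 3 can be carried out with $q$ questions.*

*Proof.* We have $4^{d-1}(4R)^{d-1}\le s^q$. If $s<d$, Lemma 4 finds $i^*$ with $s^{q_0}\le4^{d-1}$, and Lemma 3 applies to the remaining questions.

If $s\ge d$, we find $i^*$ during the first question of the search. For each candidate $i$, prepare the search of Lemma 3 with reference $2e_i$ and $\kappa=d$. Let $\mathcal B_i$ be its first bundle, scaled so that every tuple has coordinate sum at most $1/2$. Display $\bigcup_i(e_i+\mathcal B_i)$, which has at most $s$ tuples.

The chosen tuple $e_{i^*}+v$ has utility at least $1$, so $u_{i^*}\ge1/2$. Also $v$ is a best tuple of $\mathcal B_{i^*}$. We can therefore continue the search prepared for $i^*$. □

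**Theorem 2.** *If $\tau\le1/32$, Algorithm 1 returns an $O(\tau\min\{d,\sqrt{f^*L}\})$-approximation with probability at least $1-\beta$.*

*Proof.* Note that $R\ge2$ and $h\le48\tau$. Let $\mu=2u_{i^*}\in[1,2]$ and $x=u/\mu\in[0,1]^d$. For $p\in D$, put $y=x\cdot p=f(p)/\mu\le f^*$.

Consecutive grid points differ by at most $2h$, so $|\hat y-y|\le2hd$ always. With Observation 1, this proves the case $\beta=0$, even for fixed thresholds.

Let $\beta>0$. Since $i^*$ may depend on the thresholds, we analyze each fixed candidate $i^*$ with $u_{i^*}\ge1/2$ and then take a union bound. Almost surely no threshold equals $x_i$. If $i\ne i^*$ and $x_i\in[\gamma_{c-1},\gamma_c]$, then $\hat x_i$ is $\gamma_c$ when $\theta_{i,c}<x_i$ and is $\gamma_{c-1}$ otherwise. So the $\hat x_i$ are independent with means $x_i$.

If $x_i>h^2$, then $c\ge2$, and $\hat x_i$ ranges over an interval of length $(2c-1)h^2\le3h\sqrt{x_i}$. The squared ranges of these terms $p_i\hat x_i$ sum to at most $9h^2y$. The other random terms lie in $[0,h^2]$ and have total variance at most $h^2y$. Applying Hoeffding's inequality to the first group and Bernstein's to the second gives

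$$|\hat y-y|\le5\rho\sqrt y+2\rho^2.$$

This holds for all $p$ and all candidates except with probability $\beta$, as there are at most $2nd$ events.

It follows that $|\sqrt{\hat y}-\sqrt y|\le7\rho$. Indeed, if $\sqrt y\ge\rho$, divide by $\sqrt y$. Otherwise both roots are at most $3\rho$. Hence $\mathrm{lo}(p)\le y\le\mathrm{hi}(p)$, and

$$\mathrm{hi}(p)-\mathrm{lo}(p)\le\min\{4hd,\ 28\rho\sqrt{f^*}+196\rho^2\}.$$

Observation 1 gives error $O(hd)$, and also $O(\rho\sqrt{f^*})$ when $\rho\le\sqrt{f^*}$. When $\rho>\sqrt{f^*}$, the error is at most $f^*\le\rho\sqrt{f^*}$. □

*Example:* Let $n$ be polynomial in $d$ and $\beta=1/n$. The bound improves on [1] by a factor of order at least $\sqrt{d/\log d}$. If $f^*=O(1)$, the factor is of order at least $d/\sqrt{\log d}$.

### A. Running Time

A threshold need only be drawn when it is first used. Each question takes $O(sd)$ arithmetic operations to build, and pruning takes $O(nd)$. The total is $O(qsd+nd)$. The same bound holds for the next two algorithms.

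## V. Algorithms with Few Questions (No Error)

When $b$ is much smaller than $d$, we can examine only a sample of the attributes. The difficulty is that the sample may miss all the large weights. We then do not know the scale of our estimates, or how much room to leave when pruning.

Algorithm 2 handles this by also measuring $f(\mathbf 1)$. The sample gives valid lower bounds at its own scale. Upper bounds then come from $f(p)=f(\mathbf 1)-f(\mathbf 1-p)$.

> **Algorithm 2** Sample-u
>
> 1. Let $m=\lfloor b/12\rfloor$. If $m\le L$, return $D$. Otherwise let $E=d\sqrt{L/m}$.
> 2. Draw attributes $i_1,\dots,i_m$ independently and uniformly. Find a heaviest one, $i^*$, by Lemma 4. Let $z=e_{i^*}$.
> 3. Give each $e_{i_j}$ a ladder with one independent uniform threshold in $(0,1)$. Give $\mathbf 1$ the ladder $d/m,2d/m,\dots,2d$. Use Lemma 3 to find the positions $Y_j\in\{0,1\}$ of the $e_{i_j}$ and the position $c$ of $\mathbf 1$.
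> 4. If $c=2m$, return $D$. Otherwise let $T=(c+1)d/m$.
> 5. Define $\hat y(p)=\frac dm\sum_jp_{i_j}Y_j$, $\mathrm{lo}(p)=\hat y(p)-2E$ and $\mathrm{hi}(p)=T-\mathrm{lo}(\mathbf 1-p)$.
> 6. Return Prune(lo, hi).

**Theorem 3.** *Algorithm 2 asks at most $q$ questions. With probability at least $1-\beta$, it returns an $O(d\min\{1,\sqrt{L/b}\})$-approximation.*

*Proof.* If $m\le L$, then $b=O(L)$ and the trivial error $d$ suffices. So assume $m>L>3$. It is enough to prove error $O(E)$.

Since $q\ge2$, we have $s^{q-1}\ge2^{6m}$. If line 2 uses $q_0$ questions, then

$$s^{q-q_0}\ge2^{5m+1}\ge8^m\cdot4(2m+1).$$

Thus Lemma 3 fits within the budget.

Let $\mu=u_{i^*}\le1$ and $\tilde f(p)=\frac dm\sum_jp_{i_j}u_{i_j}$. Let $P$ contain $\mathbf 1$, and both $p$ and $\mathbf 1-p$ for each $p\in D$. By Hoeffding's inequality,

$$\Big|\frac dm\sum_jp_{i_j}\min\{u_{i_j},t\}-\sum_ip_i\min\{u_i,t\}\Big|\le tE\tag{3}$$

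for all $p\in P$ and $t\in\{u_1,\dots,u_d\}$. Given a sample with $\mu>0$, the $Y_j$ are independent with means $u_{i_j}/\mu$. Hence also

$$|\mu\hat y(p)-\tilde f(p)|\le\mu E\qquad\text{for all }p\in P.\tag{4}$$

These are at most $3n(d+1)$ events, so all hold except with probability $\beta$. Taking $t=\mu$ and $t=1$ in (3) gives

$$\tilde f(p)\le f(p)+\mu E,\qquad f(\mathbf 1)\le\tilde f(\mathbf 1)+E.\tag{5}$$

If $c=2m$, then $f(\mathbf 1)\ge2d\mu\ge2\tilde f(\mathbf 1)$. By (5), $f^*\le f(\mathbf 1)\le2E$, so $D$ is a $2E$-approximation.

Otherwise $\mu(T-d/m)\le f(\mathbf 1)\le\mu T$, which implies $\mu>0$. By (4) and (5), $f(p)\ge\mu\,\mathrm{lo}(p)$ on $P$. Applying this to $\mathbf 1-p$ gives $f(p)\le\mu\,\mathrm{hi}(p)$ on $D$. Finally, since $d/m\le E$,

$$\mu(\mathrm{hi}(p)-\mathrm{lo}(p))=\mu\big(T-\hat y(\mathbf 1)+4E\big)\le f(\mathbf 1)-\tilde f(\mathbf 1)+6E\le7E.$$

Observation 1 completes the proof. □

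*Proof of the Main Theorem.* If $\tau\le1/32$, then $b\ge d$, and Theorem 2 gives error $O(\Psi)$ because $f^*\le d$. If $\tau>1/32$, Theorem 3 gives error $O(\Psi)$. The converse follows from Theorem 1. □

*Example:* Take $s=2$, $n=d^6$, $\beta=1/n$ and fixed $\epsilon$. For a small constant $\eta$, error $\eta d$ takes $O(\log d)$ questions. By Theorem 1, an algorithm that never omits a tuple needs $\Omega(d)$.

## VI. User Error

An $s$-way split amplifies user error by a factor of $s$. Showing only pairs avoids this, but slows the decay to $2^{-q/(d-1)}$. We keep the fast decay by finishing with bundles of two-way splits, staggered so that each bundle contains attributes at different stages. Early stages get small weights, because later stages correct their errors.

> **Algorithm 3** Stagger-u
>
> 1. Find $i^*$ by Lemma 4, using $q_0$ questions. Renumber so that $i^*=d$, and let $z=4e_d$.
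> 2. Let $J=\lfloor\log_2s\rfloor$, $q'=q-q_0-(d+J-2)$ and $R=\max\{1,\lfloor s^{q'/(d-1)}/4\rfloor\}$.
> 3. Use Lemma 3 to locate each $e_i$, $i<d$, in the ladder $1/R,\dots,(R-1)/R$. No questions are needed if $R=1$. For position $c$, set $A_i=[c/R-s\delta,\ (c+1)/R+s\delta]\cap[0,1]$.
> 4. Ask $d+J-2$ bundles. For $i<d$ and $1\le j\le J$, bundle $i+j-1$ contains step $j$ of attribute $i$. This step is a two-way split for $e_i$ with weight $\omega_j=(2/3)^{J-j}$.
>    - If $j<J$, split at the midpoint of $A_i$. Keep the points of $A_i$ within $3\delta/\omega_j$ of the chosen half.
>    - If $j=J$, split at a uniform point of $A_i$. Let $\hat x_i$ be the endpoint of $A_i$ on the chosen side.
> 5. Let $\hat x_d=1/4$, $\ell=4/(Rs)+26\delta$ and $E=3d\delta+\ell\min\{d,\sqrt{dL}\}$.
> 6. Return Prune(lo, hi) with $\mathrm{lo}(p)=\hat x\cdot p-E$ and $\mathrm{hi}(p)=\hat x\cdot p+E$.

**Theorem 4.** *Let $q\ge2d+\log_2s$. For a user with error $\delta$, Algorithm 3 returns, with probability at least $1-\beta$, an approximation with error*

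$$O\Big(\min\{d,\sqrt{dL}\}\,s^{-(q-\log_2s)/(d-1)}+d\delta\Big).$$

*Proof.* Since $q_0\le d-1$, we have $q'\ge0$. Let $\mu=f(z)\in[1,4]$ and $x=u/\mu\in[0,1]^d$. By Lemma 3, after line 3 each $A_i$ contains $x_i$ and has length at most $1/R+2s\delta$.

A bundle in line 4 contains at most one step with each index $j$. It therefore has at most $2^J\le s$ tuples, each of utility at most $\mu\sum_j\omega_j\le3\mu$. By Lemma 2, in step $j$ the value $x_i$ is within $3\delta/\omega_j$ of the chosen side. So $A_i$ always contains $x_i$. Before the last step, its length is at most

$$2^{1-J}\Big(\frac1R+2s\delta\Big)+\sum_{j<J}3\delta\Big(\frac32\Big)^{J-j}2^{-(J-1-j)}\le\frac4{Rs}+8\delta+18\delta=\ell.$$

Condition on everything before the bundle containing the last step of attribute $i$. This fixes $A_i$ and $\hat x_1,\dots,\hat x_{i-1}$. A correct answer would make $\hat x_i$ unbiased. The answer can be wrong only if the threshold is within $3\delta$ of $x_i$, so the conditional mean of $\hat x_i$ is within $3\delta$ of $x_i$.

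By Hoeffding–Azuma, except with probability $\beta$, all $p\in D$ satisfy

$$|(\hat x-x)\cdot p|\le3d\delta+\ell\sqrt{dL}.$$

The bound $d\ell$ holds always. Observation 1 therefore gives error $O(E)$.

Finally, $R\ge s^{q'/(d-1)}/8$ and $s^{q_0-1}\le2^{d-1}$. These give $1/(Rs)\le16\,s^{-(q-J)/(d-1)}$, and the claimed bound follows. □

The term $d\delta$ is necessary.

**Theorem 5.** *There is a database of two tuples on which every algorithm that succeeds with probability at least $2/3$, for all users with error $\delta$, has error at least $d\delta/6$. This holds for any number of questions.*

*Proof.* Take disjoint sets $A$ and $B$ of $k=\lfloor d/2\rfloor$ attributes. The database consists of the indicator vector $\mathbf 1_A$ and $p=\mathbf 1_B/(1+\epsilon)$. Let $u=\mathbf 1$, and let $u'$ equal $1$ on $A$ and $1/(1+\delta)$ elsewhere.

Since $u'\le u\le(1+\delta)u'$, a best tuple for $u$ is always a permitted answer for $u'$. The two users can therefore answer identically. For $u$, the tuple $p$ lies in $\mathcal I$, so it is returned with probability at least $2/3$. For $u'$, its loss is $k\delta/(1+\delta)\ge d\delta/6$. □

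If $s\le2^{\sqrt d}$, the shift by $\log_2s$ in Theorem 4 costs a factor of at most $4$. In that case, for fixed $\epsilon$ and under the hypotheses of Theorems 1 and 4, the optimal worst-case error is $\Theta(\Psi+d\delta)$.

## VII. Conclusion

For fixed $\epsilon$ and databases meeting the size condition, the optimal error of the indistinguishability query is $\Theta(\Psi)$. The factor $d$ in [1] is unavoidable if no tuple may ever be omitted. A polynomially small failure probability reduces it to $\sqrt{d\log n}$ once $b\ge d$, and permits useful answers with far fewer questions than attributes. The results are theoretical, and we have not optimized the constants.

Three questions remain. (1) Our lower bound scales with $\epsilon$ and our upper bound does not. What is the correct dependence as $\epsilon\to0$? (2) Can the failure probability be removed when $s$ is comparable to $n$? (3) Is error $O(\Psi+d\delta)$ attainable with fewer than $2d$ questions?

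## References

[1] A. Lall, "The indistinguishability query," in *Proc. ICDE*, 2024.

[2] D. Nanongkai, A. Lall, A. Das Sarma, and K. Makino, "Interactive regret minimization," in *Proc. SIGMOD*, 2012.

[3] M. Xie, R. C.-W. Wong, and A. Lall, "Strongly truthful interactive regret minimization," in *Proc. SIGMOD*, 2019.

[4] G. Zhang, N. Tatti, and A. Gionis, "Finding favourite tuples on data streams with provably few comparisons," arXiv:2307.02946.

[5] J. Liao, A. Lall, M. Ogihara, and R. Wong, "High-dimensional regret minimization," arXiv:2512.24078.

[6] L. Ge, B. Juba, and Y. Vorobeychik, "Learning linear utility functions from pairwise comparison queries," arXiv:2405.02612.

[7] R. Baraniuk, S. Foucart, D. Needell, Y. Plan, and M. Wootters, "Exponential decay of reconstruction error from binary measurements of sparse signals," *IEEE Trans. Inf. Theory*, 2017.

[8] M. Hopkins, D. Kane, S. Lovett, and G. Mahajan, "Point location and active learning: Learning halfspaces almost optimally," in *Proc. FOCS*, 2020.

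[9] R. M. Gray and D. L. Neuhoff, "Quantization," *IEEE Trans. Inf. Theory*, 1998.

[10] N. Alon and B. Klartag, "Optimal compression of approximate inner products and dimension reduction," in *Proc. FOCS*, 2017.

[11] I. Althöfer, "On sparse approximations to randomized strategies and convex combinations," *Linear Algebra Appl.*, 1994.

[12] E. D. Gluskin, "Extremal properties of orthogonal parallelepipeds and their applications to the geometry of Banach spaces," *Math. USSR-Sb.*, 1989.

[13] S. J. Montgomery-Smith, "The distribution of Rademacher sums," *Proc. Amer. Math. Soc.*, 1990.

[14] H. Knothe, "Contributions to the theory of convex bodies," *Michigan Math. J.*, 1957.

[15] B. Klartag, "Super-Gaussian directions of random vectors," in *Geometric Aspects of Functional Analysis*, 2017.

[16] M. Ajtai, V. Feldman, A. Hassidim, and J. Nelson, "Sorting and selection with imprecise comparisons," arXiv:1501.02911.

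[17] Q. Chen and R. C.-W. Wong, "Robust best point selection under unreliable user feedback," *PVLDB*, vol. 17, no. 11, 2024.

[18] C. McDiarmid, "Concentration," in *Probabilistic Methods for Algorithmic Discrete Mathematics*. Springer, 1998.
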